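# Distributed Cutting Plane Tracking: Counterexamples and a Short Proof of the Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhong and Angeli state that the sample points of their cutting plane tracking algorithm reach consensus and converge to a dual optimum. They assume strongly convex costs, convex constraints, compact local sets, Slater's condition, doubly stochastic weights and regular contact between all pairs of agents. We show that the statement is false under these assumptions, even when the dual optimum is unique. Under the same assumptions, we give a short, self-contained proof of an exact correction. For a run whose local linear programs are solvable, the stated conclusions hold if and only if the increments of the local solutions vanish and their network average converges. If a vanishing quadratic penalty is added to the local programs, all the conclusions hold under the original assumptions alone.**

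***Index Terms*—Cutting Plane, Dynamic Average Tracking, Distributed Optimisation, Counterexample**

## I. Introduction

Convex problems with coupling constraints arise whenever several agents share limited resources. Their dual function is a sum of private concave terms. The cutting plane method of Cheney and Goldstein [2] and Kelley [3] maximises such a function through a growing collection of tangent planes.

Several distributed versions are known. In [4], agents exchange constraints and select minimum-norm solutions of their linear programs. Zhong and Angeli [1] instead exchange tangent planes and choose sample points by dynamic average tracking [5]. In [6], they study a different, proximity-based scheme and state convergence to the optimal set. Our subject is the main result of [1], its Theorem 3, for which we know of no other proof.

That theorem cannot be proved at full strength, because it is false. Its proof rests on [1, Lemma 1], which asserts that lexicographic tie-breaking makes the local solutions converge. We show that they can oscillate forever without a tie ever occurring, and that in a second example all four conclusions of the theorem fail. Non-convergence results of this kind for other convex optimisation methods appear in [7], [8].

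We prove two replacements. Theorem 3 below concerns the unchanged algorithm and covers every run for which the conclusions of [1] are true. Theorem 4 obtains those conclusions for every run, at the price of a penalty term in the local program.

Both follow from one inequality, Lemma 2. Its last step, averaging a common cut over the agents, is taken from [1, (36)]. The simplification is to perform this step at a finite time, using strong convexity to compare the agents' cuts. Compared with [1], the proof needs no limit models, neither Dini's theorem nor the Gale–Klee–Rockafellar theorem, no imported consensus bound and no case analysis of the active cuts.

## II. Problem Setup and Preliminaries

The agents $\mathcal N=\{1,\dots,N\}$ seek to solve

$$\min_{x_i\in\mathcal X_i}\ \sum_{i\in\mathcal N} f_i(x_i)\quad\text{s.t.}\quad\sum_{i\in\mathcal N} g_i(x_i)\le\mathbf 0. \tag{1}$$

Assumptions 1–4 are those of [1].

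*Assumption 1 (Convexity and Compactness):* Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is strongly convex, each $g_i:\mathbb R^{n_i}\to\mathbb R^s$ is componentwise convex, and each $\mathcal X_i$ is convex and compact.

*Assumption 2 (Slater Point):* Some $\tilde x$ in the relative interior of $\prod_i\mathcal X_i$ satisfies $\sum_i g_i(\tilde x_i)<\mathbf 0$.

Being finite and convex, $f_i$ and $g_i$ are bounded and Lipschitz on $\mathcal X_i$. Define

$$L_i(x_i,y)=f_i(x_i)+y^Tg_i(x_i),\qquad q_i(y)=\min_{x_i\in\mathcal X_i}L_i(x_i,y),$$

and put $L=\sum_iL_i$ and $Q=\sum_iq_i$. The function $Q$ is concave and continuous. By Assumption 2, there are constants $F$ and $\sigma>0$ with

$$Q(y)\le L(\tilde x,y)\le F-\sigma\|y\|,\qquad y\ge\mathbf 0. \tag{2}$$

Hence $Q$ attains its maximum $Q^*$ over $y\ge\mathbf 0$ on a nonempty compact convex set $\mathcal Z$.

A bar denotes the average over the agents. The letter $c$ denotes constants that may change from line to line but do not depend on the iteration.

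## III. Cutting Plane Tracking

### A. Communication and Local Models

At step $m\ge0$, agent $j$ holds a sample point $\mu_m^j\in\mathbb R^s$ and finds a minimiser $x_m^j$ of $L_j(\cdot,\mu_m^j)$ over $\mathcal X_j$. It sends $\mu_m^j$ and the cut

$$y\mapsto q_j(\mu_m^j)+g_j(x_m^j)^T(y-\mu_m^j)=L_j(x_m^j,y)$$

along the undirected edges $E(m)$. Every $E(m)$ contains all self-loops, and $E(0)=\mathcal N^2$.

*Assumption 3 (Weights):* The matrices $A_k=(a_k^{ij})$ are doubly stochastic. For some $\eta\in(0,1)$, we have $a_k^{ij}\ge\eta$ if agent $i$ receives $\mu_{k-1}^j$, that is, if $(i,j)\in E(k-1)$. Otherwise $a_k^{ij}=0$.

*Assumption 4 (Connectivity):* For some $T\ge1$ and all $k\ge0$, $E(k)\cup\dots\cup E(k+T)=\mathcal N^2$.

Let $M_{ji}^m=\{0\le r\le m:(i,j)\in E(r)\}$. Among the points $x_r^j$ with $r\in M_{ji}^m$, let $x_m^{i:j}$ be the latest one that minimises $L_j(\cdot,\mu_m^i)$. Put $z_m^i=(x_m^{i:1},\dots,x_m^{i:N})$.

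Two local models of $Q$ occur in [1], the first in its Algorithm 1 and the second in its analysis:

$$C_k^i(y)=\min_{0\le m<k}L(z_m^i,y), \tag{3a}$$

$$C_k^i(y)=\sum_{j\in\mathcal N}\ \min_{m\in M_{ji}^{k-1}}L_j(x_m^j,y). \tag{3b}$$

All our results, including the counterexamples, hold for either choice. Both models are concave and satisfy

$$Q\le C_{k+1}^i\le C_k^i\le L(z_{k-1}^i,\cdot). \tag{4}$$

We have corrected two misprints in [1, Algorithm 1]. The selected cut is the lowest one, as in [1, (23)]. The cuts are counted from step $0$, since otherwise the first program has no constraints.

### B. The Algorithm

Start from any $y_0^i\ge\mathbf 0$, with $\mu_0^i=\bar y_0$. For $k\ge1$, agent $i$ computes

$$y_k^i\in\arg\max_{y\ge\mathbf 0}C_k^i(y), \tag{5}$$

$$\mu_k^i=\sum_{j\in\mathcal N}a_k^{ij}\mu_{k-1}^j+y_k^i-y_{k-1}^i. \tag{6}$$

In [1], the linear program (5) is tacitly taken to be solvable, and its lexicographically smallest solution is used. The conclusions asserted in [1, Theorem 3] are, for all $i,j\in\mathcal N$:

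(i) $\mu_k^i-\bar\mu_k\to0$;

(ii) $\mu_k^i-\mu_k^j\to0$;

(iii) the sequences $\mu_k^i$ converge to a common point $\hat\mu$;

(iv) $\hat\mu\in\mathcal Z$.

### C. Technical Analysis

We measure the motion of the local solutions and, for $k>T$, the scatter of the recent sample points by

$$D_k=\max_i\|y_k^i-y_{k-1}^i\|,\qquad \rho_k=\max_j\ \max_{k-T-1\le m\le k}\|\mu_m^j-\bar\mu_k\|.$$

The next two lemmas are proved in Appendix I. They hold under Assumptions 1–4 for arbitrary inputs $y_k^i\ge\mathbf 0$ in (6), whether or not these solve (5).

*Lemma 1:* We have $\bar\mu_k=\bar y_k$ for all $k$. Moreover, for some $\lambda\in(0,1)$ and all $k>T$,

$$\rho_k\le c\sum_{r=1}^k\lambda^{k-r}D_r. \tag{7}$$

*Lemma 2:* For all $k>T$,

$$\frac1N\sum_{i\in\mathcal N}C_k^i(y_k^i)\le Q(\bar\mu_k)+c\sqrt{\rho_k}\,(1+\|\bar\mu_k\|). \tag{8}$$

The corrected theorem follows directly.

*Theorem 3:* Let Assumptions 1–4 hold. Consider a run of (5)–(6) in which every program (5) is solvable, with any tie-breaking rule.

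(a) If $D_k\to0$, then (i) and (ii) hold and $\operatorname{dist}(\mu_k^i,\mathcal Z)\to0$ for all $i$. If also $\mathcal Z$ is a single point, then (i)–(iv) hold.

(b) In general, (i)–(iv) hold if and only if $D_k\to0$ and $\bar y_k$ converges.

*Proof:* (a) By (7), $\rho_k\to0$, which gives (i) and (ii). Since $y_k^i$ maximises $C_k^i\ge Q$, we have $C_k^i(y_k^i)\ge Q^*$. Thus (8) yields

$$Q^*\le Q(\bar\mu_k)+o(1)\,(1+\|\bar\mu_k\|). \tag{9}$$

By (2), this forces $\bar\mu_k$ to be bounded. As $\bar\mu_k=\bar y_k\ge\mathbf 0$, (9) then places every cluster point of $\bar\mu_k$ in $\mathcal Z$. Together with (i), this proves (a).

(b) Sufficiency follows from (a) and $\bar\mu_k=\bar y_k$. Conversely, (iii) gives $\bar y_k\to\hat\mu$, and passing to the limit in (6) gives $D_k\to0$. ■

In particular, (i)–(iv) hold whenever each $y_k^i$ converges, which is the premise that [1] draws from its Lemma 1. The proof also shows that (iii) always implies (iv).

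To remove every condition on the run, we replace (5) by

$$y_k^i=\arg\max_{y\ge\mathbf 0}\Big\{C_k^i(y)-\frac{\|y\|^2}{n}\Big\},\qquad k\in I_n:=\{2^{n-1},\dots,2^n-1\}. \tag{10}$$

This program always has exactly one solution, and it requires no extra messages. The penalty is classical Tikhonov regularisation. Quadratic penalties are also used with cutting planes in [4], [9].

*Theorem 4:* Let Assumptions 1–4 hold. Every run of (10) and (6) satisfies (i)–(iv), and $\hat\mu$ is the point $\mu^*$ of least norm in $\mathcal Z$.

*Proof:* For $k\in I_n$, put

$$\Phi_k^i(y)=n\big(C_k^i(y)-Q^*\big)-\|y\|^2+\|\mu^*\|^2,\qquad V_k^i=\Phi_k^i(y_k^i).$$

Strong concavity gives $\Phi_k^i(y)\le V_k^i-\|y-y_k^i\|^2$ for $y\ge\mathbf 0$. Since $\Phi_k^i(\mu^*)\ge0$,

$$\|y_k^i-\mu^*\|^2\le V_k^i. \tag{11}$$

It suffices to show that $V_k^i\to0$. Then $y_k^i\to\mu^*$, and Lemma 1 gives $\mu_k^i\to\mu^*$.

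*1) Each block contains a step with small scatter.* By (4), $C_k^i(y)\le c(1+\|y\|)$. Hence $V_k^i\le cn^2$ on $I_n$, and $\|y_k^i\|\le cn$ by (11). If $k-1$ and $k$ both lie in $I_n$, then

$$V_k^i\le\Phi_{k-1}^i(y_k^i)\le V_{k-1}^i-\|y_k^i-y_{k-1}^i\|^2.$$

Telescoping, and using $D_k\le cn$ at the first index of the block, gives $\sum_{k\in I_n}D_k^2\le cn^2$.

By (7) and the Cauchy–Schwarz inequality, $\rho_k^2\le c\sum_{r\le k}\lambda^{k-r}D_r^2$. Thus $\sum_{k\in I_n}\rho_k^2\le cn^3$ for large $n$, and some $k_n\in I_n$ has $\rho_{k_n}^2\le cn^32^{-n}$.

*2) The values vanish at these steps.* Let $\nu_n=\bar\mu_{k_n}=\bar y_{k_n}$. Since $n^2\sqrt{\rho_{k_n}}\to0$, (8) and the convexity of $\|\cdot\|^2$ give

$$0\le\frac1N\sum_iV_{k_n}^i\le n\big(Q(\nu_n)-Q^*\big)-\|\nu_n\|^2+\|\mu^*\|^2+o(1). \tag{12}$$

As $Q(\nu_n)\le Q^*$, it follows that $\nu_n$ is bounded and $Q(\nu_n)\to Q^*$. Its cluster points therefore lie in $\mathcal Z$, so $\liminf\|\nu_n\|\ge\|\mu^*\|$. Each $V_{k_n}^i$ is nonnegative, so (12) gives $V_{k_n}^i\to0$.

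*3) They vanish at all steps.* Let $k\in I_{n+1}$. From $C_k^i\le C_{k_n}^i$ we obtain

$$nV_k^i\le(n+1)\Phi_{k_n}^i(y_k^i)+\|y_k^i\|^2-\|\mu^*\|^2.$$

By (11), $\|y_k^i\|^2\le2V_k^i+2\|\mu^*\|^2$. Hence $(n-2)V_k^i\le(n+1)V_{k_n}^i+\|\mu^*\|^2$, and $V_k^i\to0$. ■

## IV. Counterexamples

We now show that the condition $D_k\to0$ cannot be dropped from Theorem 3. The basic ingredient is an oscillating run of Kelley's method, constructed in Appendix I.

*Lemma 5:* For every $\delta\in(0,1)$ there are $\alpha\in(0,\delta)$, $\beta=\alpha+1$ and points

$$0=u_1<u_3<\dots<\alpha<\beta<\dots<u_2<u_0=\beta+\delta$$

with the following property. Let $\tau_n$ be the tangent at $u_n$ to $\varphi(u)=-\frac12\operatorname{dist}(u,[\alpha,\beta])^2$. Then, for every $n\ge1$, $u_n$ is the unique maximiser of $P_n=\min_{m<n}\tau_m$ over $u\ge0$.

*Proposition 6:* There are instances satisfying Assumptions 1–4, with every program (5) solvable, on which the algorithm of [1] behaves as follows.

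(a) With $s=1$, any $N$ and the complete graph, every program (5) has a unique solution, yet neither $y_k^i$ nor $\mu_k^i$ converges.

(b) With $s=2$ and $N=3$, the set $\mathcal Z$ is a single point, yet $\|\mu_k^1-\mu_k^2\|\ge26$ and $\operatorname{dist}(\mu_k^i,\mathcal Z)\ge5$ for all $i$ and all $k\ge2$. Thus (i)–(iv) all fail.

*Proof:* Let $H(t)=\min_{0\le x\le3}(x^2/2-tx)$. This function is zero for $t\le0$, negative for $t>0$, and equal to $-t^2/2$ on $[0,3]$. A scalar variable $x\in[0,3]$ with cost $x^2/2-bx$ and constraint function $-wx$ contributes $H(b+w^T\mu)$ to the dual function. Any sum of such terms therefore comes from data satisfying Assumption 1.

(a) Give every agent $q_i(u)=H(\alpha-u)+H(u-\beta)$. Its constraint function is $x'-x''$, so Assumption 2 holds. Take $a_k^{ij}=1/N$ and $y_0^i=u_0$. By induction and Lemma 5, both models equal $NP_k$, and $\mu_k^i=y_k^i=u_k$. Consecutive terms differ by more than $1$.

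(b) *The instance.* Write $\mu=(u,v)$, take $\delta$ small, and set

$$\begin{aligned}
q_1&=H(\alpha-u)+H(u-\beta)+H(\ell_1), &\ell_1&=16-50u-v,\\
q_2&=H(\ell_2), &\ell_2&=15(u-\alpha)-v,\\
q_3&=H(\ell_3), &\ell_3&=v+5-20(u-\alpha).
\end{aligned}$$

Then $Q\le0$, with equality exactly when all five arguments of $H$ are nonpositive. Since $\ell_2+\ell_3=5(\beta-u)$, this gives $\mathcal Z=\{(\beta,15)\}$.

For Assumption 2, give the variable of $H(u-\beta)$ the value $2$, that of $H(\ell_3)$ the value $1/20$, and the others small positive values. The constraint sum is then close to $(-1,-1/20)$.

Let every graph be complete, except that $E(1)$ has only self-loops. Accordingly $A_2=I$. For the other indices, take $A_k=W$ when $k$ is odd and $A_k=W^T$ when $k$ is even, where

$$W=\frac19\begin{pmatrix}1&1&7\\7&1&1\\1&7&1\end{pmatrix}.$$

Assumptions 3 and 4 hold with $\eta=1/9$ and $T=1$. Finally, let $(o_1,o_2,o_3)=(14,2,-16)$ and $y_0^i=(u_0,\,15+15\delta-o_i)$.

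*Steps 0 and 1.* At $\mu_0^i=(u_0,15+15\delta)$, every $\ell_j$ is nonpositive. Hence $C_1^i=\tau_0(u)$, $y_1^i=(0,0)$ and $\mu_1^i=(0,o_i)$. At step 1, agents 2 and 3 generate zero cuts. Agent 1 generates

$$\kappa(u,v)=\tau_1(u)+2(v+50u-15),$$

which no other agent receives.

*Later steps.* We claim that at every step $m\ge2$ all sample points have first coordinate $u_{m-1}$, agent 1 generates the cut $\tau_{m-1}(u)$, and the other agents generate zero cuts.

Suppose this holds for $2\le m<k$. At each such step, $\tau_{m-1}$ is the lowest of the tangents at $u_{m-1}$, so every agent selects it in (3a). For either model, therefore,

$$C_k^1=\min\{P_{k-1}(u),\kappa(u,v)\},\qquad C_k^2=C_k^3=P_{k-1}(u).$$

The lexicographically smallest maximisers are $y_k^2=y_k^3=(u_{k-1},0)$ and $y_k^1=(u_{k-1},h_k)$, where

$$h_k=\max\Big\{0,\ 15-50u_{k-1}+\tfrac12(P_{k-1}-\tau_1)(u_{k-1})\Big\}.$$

All the tangents are $O(\delta)$ on $[0,u_0]$. Thus $h_k=15+O(\delta)$ for even $k$ and $h_k=0$ for odd $k$. Here and below the implied constants are absolute.

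By (6), every $\mu_k^i$ has first coordinate $u_{k-1}$. The vector $\mathbf v_k$ of second coordinates satisfies $\mathbf v_2=(14+h_2,2,-16)$ and

$$\mathbf v_k=A_k\mathbf v_{k-1}+(h_k-h_{k-1},0,0),\qquad k\ge3.$$

If $h_k$ alternated exactly between $15$ and $0$, direct substitution would give

$$\mathbf v_k=(29,2,-16)\ \ (k\text{ even}),\qquad \mathbf v_k=(-24,21,3)\ \ (k\text{ odd}). \tag{13}$$

The true $\mathbf v_k$ differs from (13) by $O(\delta)$, uniformly in $k$. Indeed, the error has mean $O(\delta)$, because $\mathbf v_k$ has mean $h_k/3$. At each step its zero-mean part is contracted by the factor $2/3$ and perturbed by $O(\delta)$.

Consequently, up to $O(\delta)$, the triple $(\ell_1(\mu_k^1),\ell_2(\mu_k^2),\ell_3(\mu_k^3))$ equals $(-13,-2,-11)$ for even $k$ and $(-10,-6,-12)$ for odd $k$. For small $\delta$ all entries are negative, which proves the claim at step $k$. The two bounds in (b) now follow from (13). ■

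## V. Conclusion

Assumptions 1–4 alone do not make cutting plane tracking converge, even to a unique dual optimum. When the local programs are solvable, what is missing is exactly that the local solutions have vanishing increments and a convergent average. One inequality proves this, and it also gives convergence of the penalised algorithm under the original assumptions. Our counterexamples use specially chosen data, and we leave open whether the unchanged algorithm converges for generic data.

## Appendix I: Proofs of the Lemmas

### A. Lemma 1

This is the standard contraction argument for average tracking; compare [5]. Averaging (6) over $i$ shows that $\bar\mu_k-\bar y_k$ is constant, hence zero.

Fix one of the $s$ coordinates and stack it over the agents. Since $\mu_0$ has equal entries, (6) gives

$$\mu_k=\mu_0+\sum_{r=1}^kA_k\cdots A_{r+1}(y_r-y_{r-1}).$$

Every entry $(i,j)$ of a product of $T+1$ consecutive weight matrices is at least $\eta^{T+1}$: use the edge $(i,j)$ once and self-loops otherwise. Such a product multiplies the spread of a vector, its largest entry minus its smallest, by at most $1-\eta^{T+1}=:\lambda^{T+1}$. No single factor increases the spread. Hence

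$$\|\mu_m^j-\bar\mu_m\|\le c\sum_{r=1}^m\lambda^{m-r}D_r.$$

For $k-T-1\le m\le k$, adding $\|\bar\mu_m-\bar\mu_k\|\le D_{m+1}+\dots+D_k$ gives (7). ■

### B. Lemma 2

Let $\xi$ minimise $L(\cdot,\bar\mu_k)$ over $\prod_j\mathcal X_j$, and fix $i,j$. Assumption 4 provides $m\in M_{ji}^{k-1}$ with $m\ge k-T-1$. By the definitions of $x_{k-1}^{i:j}$ and $x_m^j$,

$$L_j(x_{k-1}^{i:j},\mu_{k-1}^i)\le L_j(x_m^j,\mu_{k-1}^i),\qquad L_j(x_m^j,\mu_m^j)\le L_j(\xi_j,\mu_m^j).$$

Since $g_j$ is bounded, replacing each multiplier by $\bar\mu_k$ costs at most $c\rho_k$. Therefore

$$L_j(x_{k-1}^{i:j},\bar\mu_k)\le L_j(\xi_j,\bar\mu_k)+c\rho_k.$$

As $\bar\mu_k=\bar y_k\ge\mathbf 0$, the function $L_j(\cdot,\bar\mu_k)$ is strongly convex with the modulus of $f_j$, and $\xi_j$ minimises it over $\mathcal X_j$. Thus $\|z_{k-1}^i-\xi\|\le c\sqrt{\rho_k}$. By (4) and the Lipschitz continuity of the $f_j$ and $g_j$,

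$$C_k^i(y_k^i)\le L(z_{k-1}^i,y_k^i)\le L(\xi,y_k^i)+c\sqrt{\rho_k}\,(1+\|y_k^i\|).$$

Now average over $i$. Since $L(\xi,\cdot)$ is affine, the first term on the right averages to $L(\xi,\bar\mu_k)=Q(\bar\mu_k)$. For the second, use $\mathbf 0\le y_k^i\le N\bar\mu_k$. This gives (8). ■

### C. Lemma 5

We use a shooting argument. Put $\delta_0=\delta$, choose $\delta_1>0$, and iterate

$$\delta_{n+2}=\frac{\delta_n-\delta_{n+1}}2-\frac{\delta_{n+1}}{\delta_n+\delta_{n+1}} \tag{14}$$

until a nonpositive term appears. Note that $0<\delta_n\le\delta_{n+1}$ forces $\delta_{n+2}<0$. Let $U_{\rm even}$ and $U_{\rm odd}$ be the sets of $\delta_1$ for which the first nonpositive term has even and odd index, respectively.

Both sets are open. Indeed, let $\delta_n$ be the first nonpositive term and perturb $\delta_1$ slightly. The earlier terms stay positive. Either $\delta_n$ stays nonpositive, or it becomes positive and arbitrarily small. In the latter case $\delta_{n+1}$ is close to $\delta_{n-1}/2$, so $\delta_{n+1}>\delta_n$ and $\delta_{n+2}<0$. The parity is unchanged.

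The same reasoning puts every small $\delta_1$ in $U_{\rm odd}$, while $\delta\in U_{\rm even}$. As $(0,\infty)$ is connected, some $\delta_1$ lies in neither set. For this choice all the $\delta_n$ are positive, and hence strictly decreasing.

Set $\alpha=\delta_1$ and $\beta=\alpha+1$. Put $u_n=\beta+\delta_n$ for even $n$ and $u_n=\alpha-\delta_n$ for odd $n$. The tangent $\tau_0$ is strictly decreasing, so $u_1=0$ is the unique maximiser of $P_1$.

For $n\ge0$, consider the point at distance $t$ from $[\alpha,\beta]$ on the side of $u_n$. There $\tau_n$ and $\tau_{n+1}$ take the values

$$\tfrac12\delta_n^2-\delta_nt\qquad\text{and}\qquad\tfrac12\delta_{n+1}^2+\delta_{n+1}(1+t).$$

By (14), these agree at $t=\delta_{n+2}$. The two slopes have opposite signs, so $u_{n+2}$ is the unique maximiser of $\min\{\tau_n,\tau_{n+1}\}$.

For $m<n$, the point $u_{m+2}$ lies between $u_m$ and $u_{n+2}$, so concavity gives $\tau_m(u_{n+2})\ge\tau_{m+2}(u_{n+2})$. Thus $P_{n+2}\le\min\{\tau_n,\tau_{n+1}\}$ holds with equality at $u_{n+2}$, which is therefore the unique maximiser of $P_{n+2}$. ■
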